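\documentclass[11pt,reqno]{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[english]{babel}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathbf T}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\title{A CLT for successive measurements in Plancherel representations of the
infinite-dimensional unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fixed number of successive measurements of noncommuting Gelfand--Tsetlin
subalgebras in the one-sided Plancherel representation of $U(\infty)$, with the ranks and the
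Plancherel parameter of order $L\to\infty$. Under a convergence assumption on the overlaps of
the coordinate sets, we prove that the moments of the observed height functions are jointly
asymptotically Gaussian, and we compute the covariance. Although the subalgebras commute in the
limit, for three or more measurements the limiting process differs in general from the
correlated Gaussian Free Fields of Borodin and Bufetov.

We also measure single normalized Casimir elements of degree at least two with a Gaussian error
of size $\varepsilon\to0$. This gives the Borodin--Bufetov process for $\varepsilon\gg1/L$, the
new process for $\varepsilon\ll1/L$, and a mixture of Gaussian laws, in general not Gaussian,
at the critical scale.
\end{abstract}

\section{Introduction}

A character of the infinite-dimensional unitary group, restricted to a tower of
finite-dimensional unitary subgroups, produces a random Gelfand--Tsetlin pattern, or
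equivalently a random stepped surface. For the one-sided Plancherel character the global
fluctuations of this surface are described by the Gaussian Free Field (GFF), see \cite{BF}.
Every ordering of the coordinates gives its own tower, and observables of different towers need
not commute. Borodin and Bufetov \cite{BB1}, \cite{BB2} proved that traces of their products
nevertheless converge to the moments of a family of correlated GFFs, the same family that
describes submatrices of Wigner matrices \cite{Bor}.

That theorem does not put the surfaces on one probability space before the limit. There is,
however, a standard way of doing so. One picks a component of the representation with respect
to the first tower, projects it onto a component for the second tower, and so on. In the
language of quantum mechanics, one \emph{measures} the surfaces one after another. For complete
towers this is a Markov chain on patterns, whose transition probabilities are squared absolute
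values of matrix elements of permutations in the Gelfand--Tsetlin basis. The goal of this work
is to find out whether the surfaces so obtained converge to the Borodin--Bufetov process.

Since the commutators of the observables tend to zero, one might expect a positive answer. Our
main result is that the answer is positive for two measurements and in general negative for
three. For any fixed number of measurements the limit is Gaussian, but each intermediate
measurement changes the covariance by an explicit resampling rule. For example, measure the
surface for the coordinates $2,4,6,\dots$, then the one for $1,2,3,\dots$, and then the first
one again. The $a$th Fourier modes of the first and third fields then have correlation
$2^{1-a}$ rather than $1$.

We also locate the precision at which this effect sets in. A Casimir element of degree
$k\ge2$ fluctuates on the scale $L^k$, where $L$ is the order of the rank. Measuring it with an
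error much larger than $L^{k-1}$ does not disturb the limiting fields. Measuring it with an
error much smaller than $L^{k-1}$ disturbs them exactly as much as measuring the whole highest
weight. At the critical scale the limit can fail to be Gaussian. Finally, we prove a central
limit theorem for a Casimir element in a single random Gelfand--Tsetlin vector of another tower.

The closest earlier work, apart from \cite{BB2}, is that of Raposo \cite{Rap}. For Wigner
matrices and for the Plancherel measure of symmetric groups, he proves that rescaled iterated
brackets of any fixed order are asymptotically Gaussian, and he interprets them through quantum
observables. Our Lemma \ref{l:wick} is a statement of the same kind. A measurement is not
determined by finitely many brackets, and we need to sum the brackets of all orders into a flow
and find its long-time limit. Kuan \cite{Kuan} studied a time-dependent version of the traces of
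\cite{BB2}. The idea that coarse measurements of large systems cause little disturbance is
familiar in physics, see e.g. \cite{Pou}, \cite{KB}. We know of no earlier limit theorem for the
outcomes considered here.

Sections \ref{s:pl}--\ref{s:op} contain definitions, Section \ref{s:main} contains the results,
and Sections \ref{s:wick}--\ref{s:pf} contain the proofs. Throughout we consider only the
one-sided Plancherel character, coordinate subgroups, and polynomial test functions.

\section{One-sided Plancherel characters and GFF}\label{s:pl}

Fix $\gamma>0$, let $L\to\infty$ along an arbitrary sequence, and put $t=\gamma L$. Let
$N=N(L)=O(L)$. All sets $I,J,K$ below are subsets of $\overline{1,N}=\{1,\dots,N\}$ that may
depend on $L$. We write $\nu(I)=|I|/L$, and $\eta_I=\lim\nu(I)$ when the limit exists. Let
$U(I)\subset U(N)$ be the unitary group of the coordinates in $I$.

By an \emph{operator} we mean a sequence $X=(X_n)_{n\ge0}$ with
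$X_n\in\End(\mathbb C^N)^{\otimes n}$. Set
\[
\tau(X)=e^{-tN}\sum_{n\ge0}\frac{t^n}{n!}\Tr X_n,\qquad \|X\|_2^2=\tau(X^*X),
\]
and let $\LL^2(\tau)$ be the Hilbert space of operators of finite norm. For an $N\times N$ matrix
$g$ put $\varrho(g)=(g^{\otimes n})_{n\ge0}$. Then
\[
\tau(\varrho(g))=\exp\bigl(\gamma L\Tr(g-1)\bigr).
\]
This is the \emph{one-sided Plancherel character}, and on the image of the enveloping algebra
$\mathcal U(\mathfrak{gl}(N))$ the trace $\tau$ is the state studied in \cite{BB1}.

For a partition $\lambda$, let $P^I_\lambda$ be the projection onto the $\lambda$-isotypic
component of $\varrho|_{U(I)}$. The \emph{shifted power sums} and their normalizations are
\[
p_{k,I}=\sum_\lambda P_\lambda^I\sum_{i}\Bigl((\lambda_i-i+\tfrac12)^k-(-i+\tfrac12)^k\Bigr),
\qquad \xi_{k,I}=\frac{p_{k,I}-\tau(p_{k,I})}{L^k}.
\]
They are images of central elements of $\mathcal U(\mathfrak{gl}(I))$. Up to the factor
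$\sqrt\pi/k$, the operator $\xi_{k,I}$ is the $(k-1)$st moment of the centered height function
at the level $I$, see \cite[Section 7]{BB1}.

Put $x(z)=\gamma(1-2\Re z)$ and
\[
G_c(z,w)=\frac1{2\pi}\ln\left|\frac{c-\gamma zw}{c-\gamma z\bar w}\right|,\qquad
\beta_{k,a}(\eta)=[v^a]\bigl(\gamma+\sqrt\gamma\,(v+\eta/v)\bigr)^k,
\]
where $[v^a]$ extracts a coefficient. By \cite{BB1}, \cite{BB2}, traces of monomials in the
$\xi_{k,I}$ converge to the moments of a centered Gaussian family. In this family $\xi_{k,I}$ and
$\xi_{l,K}$ have covariance
\begin{equation}\label{BB}
\frac{kl}\pi\iint x(z)^{k-1}x(w)^{l-1}G_c(z,w)\,dx(z)\,dx(w)
=\sum_{a\ge1}a\,\beta_{k,a}(\eta_I)\,\beta_{l,a}(\eta_K)\,c^a,
\end{equation}
with $c=\eta_{I\cap K}$. The integrals are over the upper semicircles $\gamma|z|^2=\eta_I$ and
$\gamma|w|^2=\eta_K$. The identity \eqref{BB} holds for all $0\le c\le\sqrt{\eta_I\eta_K}$, as one
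sees from the Fourier expansion
\[
G_c(z,w)=\frac1\pi\sum_{a\ge1}\frac1a\Bigl(\frac c{\sqrt{\eta_I\eta_K}}\Bigr)^a
\sin(a\arg z)\sin(a\arg w).
\]
For nested sets, $G_c$ is the covariance of the GFF in the upper half-plane.

\section{Successive measurements}

A \emph{chain} $\C$ is a family of subsets of $\overline{1,N}$ that is totally ordered by
inclusion and contains $\varnothing$. The projections $P^I_\lambda$, $I\in\C$, commute. For a
collection of partitions $\Lambda=(\lambda^{(I)})_{I\in\C}$ put
\[
P_\Lambda=\prod_{I\in\C}P^I_{\lambda^{(I)}},\qquad
\E_\C(X)=\sum_\Lambda P_\Lambda XP_\Lambda .
\]
The map $\E_\C$ is an orthogonal projection in $\LL^2(\tau)$ that preserves $1$ and $\tau$.

The \emph{outcomes of successive measurements} of chains $\C_1,\dots,\C_m$ are random
collections $\Lambda_1,\dots,\Lambda_m$ distributed according to the rule of L\"uders \cite{Lud},
\begin{equation}\label{law}
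\mathrm{Prob}(\Lambda_1,\dots,\Lambda_m)=\|P_{\Lambda_m}\cdots P_{\Lambda_1}\|_2^2 .
\end{equation}
Identify a bounded function $F_r$ of $\Lambda_r$ with the operator
$\sum F_r(\Lambda_r)P_{\Lambda_r}$. Then \eqref{law} is equivalent to
\begin{equation}\label{nest}
\mathbf E\prod_{r=1}^mF_r(\Lambda_r)
=\tau\Bigl(F_1\,\E_{\C_1}\bigl(F_2\,\E_{\C_2}(\cdots F_m)\bigr)\Bigr).
\end{equation}
In particular, each $\Lambda_r$ has the usual Plancherel distribution $\tau(P_\Lambda)$.

If $\C$ is \emph{maximal}, i.e., has $N+1$ members, then $\Lambda$ is a Gelfand--Tsetlin pattern.
It labels a unit basis vector $v_\Lambda$ of an irreducible representation of $U(N)$. If all the
$\C_r$ are maximal, \eqref{law} is the Markov chain with transition probabilities
$|(v_{\Lambda_r},v_{\Lambda_{r+1}})|^2$.

We also use the standard Gaussian model of an imprecise measurement. Given self-adjoint
operators $\xi_1,\dots,\xi_m$ and \emph{errors} $\varepsilon_r>0$, put
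\[
M_r(y)=(2\pi\varepsilon_r^2)^{-1/4}\exp\bigl(-(y-\xi_r)^2/(4\varepsilon_r^2)\bigr).
\]
The outcomes $(Y_1,\dots,Y_m)$ have the density
\begin{equation}\label{law2}
\|M_m(y_m)\cdots M_1(y_1)\|_2^2,\qquad y\in\mathbb R^m .
\end{equation}
Each $Y_r$ is distributed as $\xi_r$ plus an independent Gaussian error of variance
$\varepsilon_r^2$.

\section{Two operators on kernels}\label{s:op}

A \emph{kernel of length} $a\ge1$ is a complex function on $\overline{1,N}^{\,a}$. For two such
kernels put
\[
(f,g)=L^{-a}\sum_i\overline{f(i)}\,g(i),\qquad \langle f,g\rangle=\sum_\rho(f,g\circ\rho),
\]
where $\rho$ runs over the $a$ cyclic shifts of the arguments. Declare kernels of different
lengths orthogonal, and let $\HH_L$ be the Hilbert space defined by
$\langle\cdot,\cdot\rangle$. In $\HH_L$ a kernel is identified with its cyclic shifts; this is a
cyclic Fock space in the sense of \cite{MS}. It carries the antiunitary involution
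$f^*(i_1,\dots,i_a)=\overline{f(i_a,\dots,i_1)}$. The operator $\xi_{k,I}$ will correspond to
\[
h_{k,I}=\sum_{a=1}^k\beta_{k,a}(\nu(I))\,\one_I^{\otimes a}.
\]
An $L$-dependent finite sum of kernels is called \emph{admissible} if the lengths and the sup
norms of the summands are bounded uniformly in $L$.

\subsection*{Resampling}

Let $\C$ be a chain. For a tuple $i=(i_1,\dots,i_a)$, let $J(i)$ be the largest member of $\C$
that misses at least one entry of $i$. Replace the entries that lie in $J(i)$ by independent
uniform elements of $J(i)$, and keep the other entries. Define $(\Pi_\C f)(i)$ as the expected
value of $f$ at the new tuple. For $\C=\{\varnothing,J\}$ we write $\Pi_J$.

Resampling does not change $J(i)$. Thus $\Pi_\C$ averages over the blocks of a partition of the
set of tuples. It commutes with cyclic shifts and with $*$, it preserves admissibility, and it is
an orthogonal projection in $\HH_L$. Moreover,
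\begin{equation}\label{prod}
\Pi_\C=\prod_{J\in\C}\Pi_J,\quad\text{and the factors commute.}
\end{equation}
Indeed, on the tuples with $J(i)=J_0$ the factors with $J\supsetneq J_0$ act trivially. The
others average over nested partitions, the coarsest of which comes from $J_0$. Note also that
$\Pi_\C h_{k,I}=h_{k,I}$ for $I\in\C$, since $\one_I^{\otimes a}(i)$ depends only on $J(i)$.

\subsection*{The generator}

Fix a set $J$ and $k\ge1$. Let $\mathcal F=\bigoplus_{n\ge0}\ell^2(J)^{\otimes n}$, with the inner
product $(\cdot,\cdot)$. Let $\mathsf l$ and $\mathsf r$ be the operators of tensor
multiplication by $\one_J$ on the left and on the right, and put
\[
\Delta=k\bigl(\gamma+\sqrt\gamma\,(\mathsf r+\mathsf r^*)\bigr)^{k-1}
-k\bigl(\gamma+\sqrt\gamma\,(\mathsf l+\mathsf l^*)\bigr)^{k-1}.
\]
Decompose $\HH_L=\bigoplus_{n\ge0}\HH_L^{(n)}$ according to the number $n$ of entries outside
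$J$. For $n\ge1$ the space $\HH_L^{(n)}$ is spanned by the kernels
\begin{equation}\label{runs}
u_1\otimes w_1\otimes\dots\otimes u_n\otimes w_n,\qquad u_j\in\ell^2(J^c),\quad w_j\in\mathcal F .
\end{equation}
We call the $w_j$ \emph{runs}. Only shifts that carry $u$'s to $u$'s contribute to the inner
product of two such kernels. Hence, up to a scalar factor in the norm, $\HH^{(n)}_L$ is the
cyclically invariant part of $(\ell^2(J^c)\otimes\mathcal F)^{\otimes n}$.

Define $D=D_{k,J}$ on \eqref{runs} by applying $\Delta$ to one run and summing over the $n$ runs.
On $\HH^{(0)}_L$ put $D=0$. Then $D$ is self-adjoint and preserves admissibility, and its norm on
the invariant subspace $\HH_L^{(n)}$ is at most $Cn$, uniformly in $L$. Therefore
\begin{equation}\label{entire}
\|D^jf\|\le C_f^{\,j+1}\qquad\text{for admissible $f$ and all $j$, $L$.}
\end{equation}
The involution $*$ exchanges $\mathsf l$ and $\mathsf r$, so it commutes with $e^{\ii sD}$ for
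real $s$.

\section{The main results}\label{s:main}

Fix $m$, and let $\C_1,\dots,\C_m$ be arbitrary chains depending on $L$. Choose finitely many
triples $(r,k,I)$, with $r$ and $k\ge1$ fixed and $I\in\C_r$. Let $Y_{r,k,I}$ be the value of
$\xi_{k,I}$ at the outcome $\Lambda_r$.

\begin{theorem}\label{t:sharp}
Assume that for any two chosen triples $(r,k,I)$ and $(s,l,K)$ with $r\le s$, equal or not, there
exist limits
\[
\kappa_a=\lim_{L\to\infty}\bigl(\one_I^{\otimes a},\
\Pi_{\C_{r+1}}\cdots\Pi_{\C_{s-1}}\one_K^{\otimes a}\bigr),\qquad 1\le a\le\min(k,l).
\]
Then under \eqref{law} the variables $Y_{r,k,I}$ converge, jointly in distribution and in
moments, to a centered Gaussian vector. The limiting covariance of $Y_{r,k,I}$ and $Y_{s,l,K}$ is
\[
\sum_{a=1}^{\min(k,l)}a\,\beta_{k,a}(\eta_I)\,\beta_{l,a}(\eta_K)\,\kappa_a .
\]
\end{theorem}

The assumption always holds along a subsequence. For $s\le r+1$ the product of projections is
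empty and $\kappa_a=\eta_{I\cap K}^a$. Thus two consecutive outcomes are correlated as in
\eqref{BB}. The first new case is $s=r+2$.

\begin{proposition}\label{p:three}
Let $\kappa_a=\lim(\one_I^{\otimes a},\Pi_\C\one_K^{\otimes a})$, and assume that the limits that
define $b,c,d$ and $\alpha_S$ below exist.

\textup{(i)} Let $\C=\{\varnothing,J\}$, $c=\eta_{I\cap J\cap K}$, $d=\eta_{(I\cap K)\setminus J}$,
and $b=\lim\nu(I\cap J)\nu(J\cap K)/\nu(J)$. Then
\[
\kappa_a=c^a+(b+d)^a-b^a .
\]
This equals the Borodin--Bufetov value $(c+d)^a$ for all $a$ if and only if $d(b-c)=0$.

\textup{(ii)} Let $\C=\{A_n\}_{n=0}^N$ be maximal, with $|A_n|=n$. Put
$\alpha_S(y)=\lim\nu(S\cap A_{\min([yL],N)})$ for $y\ge0$ and $S=I,K,I\cap K$. Then
\[
\kappa_a=a\int_0^\infty\Bigl(\frac{\alpha_I(y)\alpha_K(y)}y\Bigr)^{a-1}d\alpha_{I\cap K}(y).
\]
\end{proposition}

\begin{proof}
(i) With $w=\frac{|J\cap K|}{|J|}\one_J$ we have
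\[
\Pi_J\one_K^{\otimes a}=\one_{J\cap K}^{\otimes a}+(\one_{K\setminus J}+w)^{\otimes a}-w^{\otimes a}.
\]
Pair this with $\one_I^{\otimes a}$. The condition $d(b-c)=0$ is clearly sufficient, and it is
necessary because $\kappa_2-(c+d)^2=2d(b-c)$.

(ii) Order $\overline{1,N}$ by the chain. Only $O(L^{a-1})$ tuples have a repeated largest entry,
and we discard them. Consider the tuples whose largest entry is the element of
$A_{n+1}\setminus A_n$. If this element lies in $I\cap K$, they contribute
$aL^{-a}(|I\cap A_n|\,|K\cap A_n|/n)^{a-1}$, and otherwise they contribute $0$. The monotone
functions that define $\alpha_S$ converge uniformly, since their limits are continuous and
$N=O(L)$. So the sum over $n$ tends to the stated integral.
\end{proof}

Thus one intermediate measurement of a highest weight replaces the kernel $G_{c+d}$ in
\eqref{BB} by
\[
G_c+G_{b+d}-G_b .
\]
For the example of the introduction, let $\C_1=\C_3$ consist of the initial segments of
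$2,4,6,\dots$, and let $\C_2$ consist of those of $1,2,\dots,N$. Put $\mu=\min(\eta_I,\eta_K)$.
Part (ii) gives $\kappa_a=2^{1-a}\mu^a$. The first and third fields are therefore two GFFs with
mutual covariance $2G_{\mu/2}$, whereas in the Borodin--Bufetov process they are the same field.

We now turn to imprecise measurements.

\begin{theorem}\label{t:soft}
Let $k_1,\dots,k_m\ge2$. Assume that $\nu(S)$ converges for every intersection $S$ of some of the
sets $I_1,\dots,I_m$, and that all $\eta_{I_r}$ are positive. Measure
$\xi_r=\xi_{k_r,I_r}$ according to \eqref{law2}, where $\varepsilon_r\to0$ and
$L\varepsilon_r\to\theta_r\in[0,\infty]$. Let $\mathcal N_1,\dots,\mathcal N_m$ be independent
standard Gaussian variables, and put
\[
R_r=\begin{cases}
1,&\theta_r=\infty,\\
\exp\bigl(\ii\,\mathcal N_rD_{k_r,I_r}/(2\theta_r)\bigr),&0<\theta_r<\infty,\\
\Pi_{I_r},&\theta_r=0.
\end{cases}
\]
Then $(Y_1,\dots,Y_m)$ converges in distribution to a vector which, conditionally on
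$\mathcal N_1,\dots,\mathcal N_m$, is centered Gaussian with covariance
\begin{equation}\label{covsoft}
\lim_{L\to\infty}\bigl\langle h_{k_r,I_r},\ R_{r+1}\cdots R_{s-1}\,h_{k_s,I_s}\bigr\rangle,
\qquad r\le s .
\end{equation}
In particular, these limits exist.
\end{theorem}

If all $\theta_r=\infty$, the covariance is \eqref{BB}. So the Borodin--Bufetov process is what
one observes with errors $1/L\ll\varepsilon\ll1$. If all $\theta_r=0$, we recover the limit of
Theorem \ref{t:sharp} for the chains $\{\varnothing,I_r\}$.

To see what happens in between, take $m=3$, $k_1=k_2=k_3=2$, and $(I_1,I_2,I_3)=(I,J,I)$. Let
$b,c,d$ be as in Proposition \ref{p:three} with $K=I$, and let $0<\theta_2<\infty$. We show in
Section \ref{s:pf} that the limit of $Y_1-Y_3$ has conditional variance
\begin{equation}\label{bessel}
8\gamma^2d\,(c-b)\left(1-\frac{4\,\mathrm J_1(x)^2}{x^2}\right),\qquad
x=\frac{2\sqrt{\gamma\eta_J}}{\theta_2}\,\mathcal N_2,
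\end{equation}
where $\mathrm J_1$ is the Bessel function. If $I\cap J$, $I\setminus J$ and $J\setminus I$ all
have positive density, this variance is not constant. The fourth cumulant is then positive, and
the limit is not Gaussian.

Our last result concerns one basis vector.

\begin{theorem}\label{t:vector}
Let $\C$ be a maximal chain, and let $\Lambda$ be a random pattern with the Plancherel
distribution. Fix $k\ge1$, and let $I$ be such that
$\sigma^2=\lim\|(1-\Pi_\C)h_{k,I}\|^2$ exists. Then the spectral measure of
$\xi_{k,I}-(v_\Lambda,\xi_{k,I}v_\Lambda)$ in the vector $v_\Lambda$ converges weakly, in
probability, to the centered Gaussian law of variance $\sigma^2$.
\end{theorem}

In the setting of Proposition \ref{p:three}(ii) with $K=I$, the variance is
$\sigma^2=\sum_aa\,\beta_{k,a}(\eta_I)^2(\eta_I^a-\kappa_a)$.

\section{Wick products and commutators}\label{s:wick}

In this section we show that $L[\xi_{k,J},\,\cdot\,]$ acts on kernels as $D_{k,J}$. We use a
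centered version of the normal ordering of \cite{BB2}, which is the matrix analogue of the
Charlier chaos expansion. For an $N\times N$ matrix $x$ put
$W(x)=e^{-\sqrt t\Tr x}\varrho(1+x/\sqrt t)$. Then
\begin{equation}\label{W}
\tau(W(x))=1,\qquad W(x)^*=W(x^*),\qquad W(x)W(y)=e^{\Tr xy}\,W\bigl(x+y+xy/\sqrt t\bigr).
\end{equation}
Let $Z_{ij}$ be commuting variables. Define a linear map $F\mapsto\wick F$ from polynomials in
the $Z_{ij}$ to operators by comparing Taylor coefficients in
\[
\wick{\exp\textstyle\sum_{i,j}x_{ij}Z_{ij}}=W(x).
\]
This map is equivariant under conjugation by $U(N)$, and $\tau(\wick F)=F(0)$. If $F$ involves
only the $Z_{ij}$ with $i,j\in J$, then $\wick F$ lies in the image of
$\mathcal U(\mathfrak{gl}(J))$.

By \eqref{W}, the product of two Wick monomials is a sum over partial matchings between the
factors of the first and those of the second. Under the sign $\wick{\ }$, each matched pair
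$(Z_{ij},Z_{i'j'})$ is replaced by
\begin{equation}\label{rule}
\delta_{ji'}\delta_{ij'}+t^{-1/2}\delta_{ji'}Z_{ij'}.
\end{equation}
We call the first term a \emph{contraction} and the second a \emph{fusion}.

A \emph{diagram} is an $L$-dependent operator
\[
L^{-a/2}\sum_{i_1,\dots,i_a}f(i_1,\dots,i_a)\,
\wick{Z_{i_1i_{\sigma(1)}}\cdots Z_{i_ai_{\sigma(a)}}},
\]
where $a\ge0$ and $\sigma\in S_a$ are fixed, and $f$ is bounded uniformly in $L$. Let $\B$ be the
set of finite sums of diagrams. We write $X\equiv Y$ if $X-Y\in L^{-1}\B$. For the cycle
$\sigma=(1\,2\dots a)$, $a\ge1$, denote the diagram by $T(f)=\wick{S(f)}$, where $S(f)$ is the
underlying polynomial. Extend $T$ linearly to admissible $f$. It depends only on the class of $f$
in $\HH_L$, and $T(f)^*=T(f^*)$.

\begin{lemma}\label{l:wick}
The set $\B$ is a $*$-algebra, $[\B,\B]\subset L^{-1}\B$, and $\tau(X)=O(1)$ for $X\in\B$. For
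admissible $f_1,\dots,f_n$,
\[
\tau\bigl(T(f_1)\cdots T(f_n)\bigr)=\sum\prod_{\{i,j\}}\langle f_i^*,f_j\rangle+O(1/L),
\]
where the sum is over the perfect matchings of $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
View a diagram as a union of directed cycles, with the summation indices as vertices and the
factors $Z$ as edges. In the product of two diagrams, consider a term with $p$ contractions and
$q$ fusions. Each Kronecker symbol in \eqref{rule} links a vertex of the first diagram to a
vertex of the second. Call the link $\delta_{ji'}$ \emph{inner} and the link $\delta_{ij'}$
\emph{outer}.

A vertex carries at most one link of each kind, so the links form alternating paths and loops.
Each link uses up the head of one edge and the tail of another. Hence the common index of a path,
or of an isolated vertex, occurs in the surviving monomial once as a first subscript and once as
a second. The common index of a loop does not occur. If there are $\ell$ loops, the term
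therefore equals
\[
\gamma^{-q/2}L^{\ell-p-q}\times(\text{a diagram}).
\]
The kernel of this diagram is $L^{-\ell}$ times the sum, over the loop indices, of the product of
the two kernels. It is bounded because $N=O(L)$.

Let $(e,e')$ be a matched pair of edges, let $e_+$ be the edge after $e$, and let $e'_-$ be the
edge before $e'$. If $(e_+,e'_-)$ is a contraction, we say that it \emph{follows} $(e,e')$. This
happens exactly when the inner link of $(e,e')$ lies on a loop of length two. The relation splits
the matched pairs into strings and cyclic strings, which we call open and closed \emph{ladders}.
A fusion can only begin an open ladder, so the number $o$ of open ladders is at least $q$.

There are $p+q-o$ loops of length two. They leave $o-q$ of the $p$ outer links unused, and every
longer loop needs at least two outer links. Consequently
\begin{equation}\label{count}
\ell-p-q\le-\frac{o+q}2 .
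\end{equation}
Thus $\B$ is an algebra, and it is clearly closed under $*$. The terms with $q=0$ are the same for
both orders of the factors, and the terms with $q\ge1$ lie in $L^{-1}\B$. This proves the claim
about commutators. The trace of a diagram vanishes unless $a=0$, so $\tau(X)=O(1)$ on $\B$.

The left side of \eqref{count} is an integer, so modulo $L^{-1}\B$ only the terms with $o=0$
remain. A closed ladder matches a whole cycle of the first diagram with a whole cycle of the
second, traversed backwards. Summing over its possible shifts, we get
\begin{multline*}
T(f)\,\wick{S(g_1)\cdots S(g_n)}\ \equiv\ \wick{S(f)S(g_1)\cdots S(g_n)}\\
+\sum_j\langle f^*,g_j\rangle\,\wick{\textstyle\prod_{i\ne j}S(g_i)}.
\end{multline*}
Iterating this and applying $\tau$ gives the last claim.
\end{proof}

\begin{lemma}\label{l:lin}
For fixed $k$ and any $I$, we have $\xi_{k,I}\equiv T(h_{k,I})$.
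\end{lemma}

\begin{proof}
For a partition $\lambda$ of $n$, let $p_j^\#(\lambda)$ be $n(n-1)\cdots(n-j+1)$ times the value
of the normalized irreducible character $\lambda$ of $S_n$ on a $j$-cycle. Give $p^\#_j$ the
weight $j+1$. By \cite[Proposition 3.7]{IO}, in the form \cite[(2.9)]{BB2}, the $k$th shifted
power sum satisfies
\begin{equation}\label{IO}
p_k=\frac1{k+1}[u^{k+1}]\Bigl(1+\sum_{j\ge1}p_j^\#u^{j+1}\Bigr)^{k+1}+\cdots,
\end{equation}
where the dots stand for a polynomial in the $p_j^\#$ of weight at most $k$.

We have $\varrho(1+x)=\wick{\exp\sum x_{ij}(t\delta_{ij}+\sqrt tZ_{ij})}$. Let
$Z_I=(Z_{ij})_{i,j\in I}$. It follows that $\wick{\Tr(t+\sqrt tZ_I)^j}$ is a sum over ordered
$j$-tuples of distinct tensor factors, where each term projects these factors onto $\mathbb C^I$
and permutes them cyclically. By Schur--Weyl duality this operator is
$p^\#_{j,I}=\sum_\lambda p_j^\#(\lambda)P_\lambda^I$. With $\eta=\nu(I)$ we obtain
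\[
L^{-j-1}p^\#_{j,I}=\eta\gamma^j+L^{-1}\sum_{a=1}^j\binom ja\gamma^{j-a/2}\,T(\one_I^{\otimes a}).
\]
Substitute this into \eqref{IO}. Modulo scalars and $L^{-1}\B$, only the linearization of the top
weight part contributes to $L^{-k}p_{k,I}$. In it, $T(\one_I^{\otimes a})$ has the coefficient
\[
\gamma^{-a/2}\,[u^k]\Bigl(1+\frac{\eta\gamma u^2}{1-\gamma u}\Bigr)^k
\frac{(\gamma u)^a}{(1-\gamma u)^{a+1}}.
\]
Write this as a residue at $u=0$ and put $w=\sqrt\gamma\,u/(1-\gamma u)$. It becomes the constant
term of $w^a(\gamma+\sqrt\gamma(w^{-1}+\eta w))^k$, which is $\beta_{k,a}(\eta)$. Subtracting the
trace removes the scalar up to $O(1/L)$.
\end{proof}

\begin{lemma}\label{l:comm}
For admissible $g$ we have $L[\xi_{k,J},T(g)]\equiv T(D_{k,J}\,g)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{l:wick} and \ref{l:lin} we may replace $\xi_{k,J}$ by $T(h_{k,J})$. In
$[T(\one_J^{\otimes a}),T(g)]$ the terms with $q=0$ cancel. By \eqref{count}, the other terms lie
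in $L^{-2}\B$ unless $o=q=1$. In that case there is one fusion followed by $p$ contractions.
There are no closed ladders, because each diagram is a single cycle.

These terms are linear in $g$. To evaluate them, take $g=g_1\otimes\dots\otimes g_n$ with each
$g_j$ supported either in $J$ or in $J^c$, and read subscripts modulo $n$. Apply \eqref{rule} to
$T(\one_J^{\otimes a})T(g)$. For each position $j$ and each $0\le p<\min(a,n)$ we get
$a\gamma^{-1/2}L^{-1}T(g')$, where $g'$ is obtained from $g$ by the replacement
\[
g_{j+1}\otimes\dots\otimes g_{j+p}\ \longmapsto\
(\one_J,g_{j+1})\cdots(\one_J,g_{j+p})\ \one_J^{\otimes(a-1-p)}
\]
together with multiplication of the left neighbor $g_j$ by $\one_J$. The factor $a$ counts the
choices of the fused edge of $T(\one_J^{\otimes a})$. The opposite product gives the same terms,
except that the right neighbor $g_{j+p+1}$ is multiplied by $\one_J$ instead.

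A replacement therefore survives in the commutator only if exactly one of its neighbors is
supported in $J$. It has the sign $+$ at the right end of a run and the sign $-$ at the left end.
Add and subtract the replacements of entire runs, including empty ones. We find that
$L[T(\one_J^{\otimes a}),\,\cdot\,]$ acts, modulo $L^{-1}\B$, by the sum over runs of
\begin{equation}\label{cheb}
a\gamma^{-1/2}\bigl(U_{a-1}(\mathsf r)-U_{a-1}(\mathsf l)\bigr),\qquad
U_j(\mathsf l)=\sum_{p=0}^j\mathsf l^{\,j-p}(\mathsf l^*)^p,
\end{equation}
and by zero on $\HH_L^{(0)}$.

Put $\eta=\nu(J)$. From $\mathsf l^*\mathsf l=\eta$ we get the Chebyshev recursion
$(\mathsf l+\mathsf l^*)U_j=U_{j+1}+\eta U_{j-1}$. So $U_{a-1}(\mathsf l)$ is a polynomial in
$\mathsf l+\mathsf l^*$, whose value at $v+\eta/v$ is $(v^a-(\eta/v)^a)/(v-\eta/v)$. The same
holds for $\mathsf r$. For $x=\gamma+\sqrt\gamma(v+\eta/v)$, differentiate the identity
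$x^k=\beta_{k,0}+\sum_{a\ge1}\beta_{k,a}(v^a+(\eta/v)^a)$ in $v$. This gives
\[
kx^{k-1}=\gamma^{-1/2}\sum_{a\ge1}a\,\beta_{k,a}\,\frac{v^a-(\eta/v)^a}{v-\eta/v}.
\]
Hence the sum of the operators \eqref{cheb} with coefficients $\beta_{k,a}(\eta)$ is $\Delta$.
\end{proof}

\section{The limit of a measurement}\label{s:lim}

It suffices to prove each convergence statement along an arbitrary free ultrafilter on the values
of $L$. Fix one; in this section all limits in $L$ are taken along it. Recall that the
ultraproduct of Hilbert spaces consists of bounded sequences of vectors, with the limiting inner
product, modulo null sequences. Uniformly bounded sequences of linear maps act on it.

Let $\LL$ be the ultraproduct of the spaces $\LL^2(\tau)$. Let $\HH$ be the closure of the
admissible sequences in the ultraproduct of the spaces $\HH_L$. The maps $\Pi_\C$ preserve $\HH$,
and by \eqref{entire} so do the maps $e^{\ii sD}$.

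Let $\{\TT(f)\}_{f\in\HH}$ be the centered Gaussian family that is linear in $f$ and satisfies
\[
\overline{\TT(f)}=\TT(f^*),\qquad\mathbf E\,\TT(f)\TT(g)=\langle f^*,g\rangle.
\]
Let $\mathcal G$ be the space of square integrable functions of this family. By Lemma
\ref{l:wick}, the map
\[
\TT(f_1)\cdots\TT(f_n)\ \longmapsto\ T(f_1)\cdots T(f_n),\qquad f_j\text{ admissible},
\]
extends to an isometry $\mathcal G\to\LL$. We regard $\mathcal G$ as a subspace of $\LL$. On it,
$\lim\tau$ is the expectation.

We need some standard facts about second quantization, see \cite[Chapter 4]{Jan}. Let $R$ be a
contraction of $\HH$ that commutes with $*$. It defines a contraction $\Gamma(R)$ of $\mathcal G$
by
\begin{equation}\label{mehler}
\Gamma(R)\,e^{\ii\TT(f)}=e^{\ii\TT(Rf)}\,e^{-(\|f\|^2-\|Rf\|^2)/2},\qquad f=f^* .
\end{equation}
The map $\Gamma$ is multiplicative, and it is continuous for the weak operator topologies. For
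unitary $R$, the operator $\Gamma(R)$ substitutes $\TT(Rf)$ for $\TT(f)$. For an orthogonal
projection $R$, it is the orthogonal projection onto the closure of the polynomials in the
$\TT(Rf)$.

Put $\partial=\partial_{k,J}=L[\xi_{k,J},\,\cdot\,]$. This is a self-adjoint operator in
$\LL^2(\tau)$, and $e^{\ii s\partial}$ is conjugation by $e^{\ii sL\xi_{k,J}}$.

\begin{proposition}\label{p:flow}
\textup{(i)} Let $X=X^*\equiv T(h)$, where $h=h^*$ is admissible. Then multiplication by
$e^{\ii X}$ on either side acts on $\mathcal G$ as multiplication by $e^{\ii\TT(h)}$.

\textup{(ii)} For fixed real $s$, the operator $e^{\ii s\partial_{k,J}}$ acts on $\mathcal G$ as
$\Gamma(e^{\ii sD_{k,J}})$.
\end{proposition}

\begin{proof}
All these operators are unitary, so it suffices to apply them to $Y=T(f_1)\cdots T(f_n)$. Let $H$
be either multiplication by $X$ or $s\partial$. The spectral theorem gives, for every $L$ and $M$,
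\begin{equation}\label{taylor}
\Bigl\|e^{\ii H}Y-\sum_{j<M}\frac{(\ii H)^jY}{j!}\Bigr\|_2\le\frac{\|H^MY\|_2}{M!}.
\end{equation}
In case (i), $H^jY$ equals $\TT(h)^j\TT(f_1)\cdots\TT(f_n)$ in $\LL$, and its norm there is at most
$C^{j+1}\sqrt{j!}$. In case (ii), $\partial$ is a derivation that preserves $\B$ and $L^{-1}\B$.
By Lemma \ref{l:comm},
\[
\partial^jY\equiv\sum_{j_1+\dots+j_n=j}\frac{j!}{j_1!\cdots j_n!}\,
T(D^{j_1}f_1)\cdots T(D^{j_n}f_n).
\]
By \eqref{entire} and H\"older's inequality for the Gaussian variables, the norm of this in $\LL$
is at most $C^{j+1}$. In both cases, take the limit in $L$ in \eqref{taylor} and then let
$M\to\infty$. The series sums to $e^{\ii\TT(h)}Y$ in case (i), and to
$\prod_j\TT(e^{\ii sD}f_j)$ in case (ii).
\end{proof}

The resampling rule appears as the long-time limit of this flow.

\begin{proposition}\label{p:mix}
Let $k\ge2$. As $|s|\to\infty$, the operators $e^{\ii sD_{k,J}}$ converge weakly on $\HH$ to
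$\Pi_J$.
\end{proposition}

\begin{proof}
Put $\eta=\nu(J)$. If $\eta\to0$, then $\|\Delta\|\to0$ and the tuples that meet $J$ are
negligible, so both operators are the identity on $\HH$. Assume that $\lim\eta>0$.

Complete $e=\one_J/\sqrt\eta$ to an orthonormal basis of $\ell^2(J)$. Words in this basis form an
orthonormal basis of $\mathcal F$. Let $Q$ be the projection onto the span of the words
$e^{\otimes p}$, $p\ge0$. It averages over $J$ in every variable. Thus $\Pi_J$ applies $Q$ to all
the runs in \eqref{runs}, while $e^{\ii sD}$ applies $e^{\ii s\Delta}$ to all of them. On
$\HH_L^{(0)}$ both operators are the identity.

The range of $Q$ reduces $\mathsf l$ and $\mathsf r$, and they coincide there, so $\Delta Q=0$.
Every other word can be written uniquely as $e^{\otimes p}\otimes w\otimes e^{\otimes q}$, where
$w$ is nonempty and neither begins nor ends with $e$. For fixed $w$ these words span a reducing
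subspace $\ell^2(\mathbb Z_{\ge0})\otimes\ell^2(\mathbb Z_{\ge0})$. On it, $\mathsf l$ and
$\mathsf r$ are $\sqrt\eta$ times the shifts in the first and second factor. The sine transform
diagonalizes the sum of a shift and its adjoint. So the matrix elements of $e^{\ii s\Delta}$ on
this subspace are $B_{pp'}(-s)B_{qq'}(s)$, where
\begin{equation}\label{Bpp}
B_{pp'}(s)=\frac2\pi\int_0^\pi e^{\ii sk(\gamma+2\sqrt{\gamma\eta}\cos\phi)^{k-1}}
\sin((p+1)\phi)\,\sin((p'+1)\phi)\,d\phi .
\end{equation}
They do not depend on $w$. Hence the compression of $e^{\ii s\Delta}-Q$ to the words of length at
most $a$ has norm at most $(\sum_{p,p'\le a}|B_{pp'}(s)|)^2$. Replacing $e^{\ii s\Delta}$ by $Q$ in
one run at a time, we get
\[
|\langle f,(e^{\ii sD}-\Pi_J)g\rangle|\le
a\Bigl(\sum_{p,p'\le a}|B_{pp'}(s)|\Bigr)^2\|f\|\,\|g\|
\]
for all sums $f,g$ of kernels of length at most $a$.

Take the limit in $L$, which replaces $\eta$ by $\lim\eta$ in \eqref{Bpp}. The phase in
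\eqref{Bpp} is $s$ times a nonconstant analytic function of $\phi$, and such a function maps
Lebesgue measure to an absolutely continuous measure. By the Riemann--Lebesgue lemma,
$B_{pp'}(s)\to0$ as $|s|\to\infty$.
\end{proof}

\begin{proposition}\label{p:pinch}
For any chain $\C$, the operator $\E_\C$ acts on $\mathcal G$ as $\Gamma(\Pi_\C)$.
\end{proposition}

\begin{proof}
\emph{Step 1: conserved operators.} We claim that if $\Pi_Jf=f$, then $T(f)$ commutes with all
$P_\lambda^J$, exactly and for every $L$. Write $f=f'+f''$, where $f'$ is the restriction of $f$
to the tuples contained in $J$. Then $T(f')$ lies in the image of $\mathcal U(\mathfrak{gl}(J))$,
so it preserves the isotypic components.

The kernel $f''$ does not depend on the values of those entries that lie in $J$. So $S(f'')$ is a
polynomial in the expressions
\[
\sum_{j_1,\dots,j_n\in J}Z_{ij_1}Z_{j_1j_2}\cdots Z_{j_ni'},\qquad i,i'\notin J,\quad n\ge0 .
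\]
These are $U(J)$-invariant. Thus $T(f'')$ commutes with $\varrho(U(J))$, and the claim follows.

By \eqref{prod}, all polynomials in the $T(\Pi_\C f)$ commute with all $P_\Lambda$. Therefore
\begin{equation}\label{fix}
\E_\C\,\Gamma(\Pi_\C)=\Gamma(\Pi_\C)\quad\text{on }\mathcal G .
\end{equation}

\emph{Step 2: subchains of bounded length.} Let $J\in\C$. The operator $\xi_{2,J}$ is scalar on
the range of each $P_\Lambda$, so $\E_\C\,e^{\ii s\partial_{2,J}}=\E_\C$. By Proposition
\ref{p:flow}, $\E_\C=\E_\C\,\Gamma(e^{\ii sD_{2,J}})$ as maps from $\mathcal G$ to $\LL$. Let
$s\to\infty$. Proposition \ref{p:mix} gives $\E_\C=\E_\C\,\Gamma(\Pi_J)$. By \eqref{prod},
\begin{equation}\label{sub}
\E_\C=\E_\C\,\Gamma(\Pi_{\C'})\quad\text{on }\mathcal G
\end{equation}
for every subchain $\C'\subset\C$ whose number of members is bounded in $L$.

\emph{Step 3: arbitrary chains.} Fix $0<\zeta<1$. For each integer $j\ge0$, put into $\C'$ the
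smallest member of $\C$ with cardinality in $[j\zeta^2L,(j+1)\zeta^2L)$, if there is one. Then
\eqref{sub} applies to $\C'$. For $J\in\C$, let $J'$ be the largest member of $\C'$ contained in
$J$, so that $|J\setminus J'|\le\zeta^2L$. Where $\Pi_\C$ resamples in $J(i)$, the operator
$\Pi_{\C'}$ resamples in $J(i)'$.

Put $\hat J=J$ if $|J|\le\zeta L$, and $\hat J=J\setminus J'$ otherwise. In both cases
$|\hat J|\le\zeta L$. Call a tuple $i$ of length $a$ \emph{bad} if one of its entries lies in
$\widehat{J(i)}$. The set $J(i)$ equals $J((i_n))$ for a single entry $i_n$, and this entry is not
in $J(i)$. So there are at most $a^2N^{a-1}\zeta L$ bad tuples.

For every other tuple, the two operators resample the same entries, from uniform distributions at
total variation distance at most $\zeta$. There
$|\Pi_\C f-\Pi_{\C'}f|\le2a\zeta\sup|f|$. Hence $\|\Pi_\C f-\Pi_{\C'}f\|^2=O(\zeta)$ for admissible
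$f$, uniformly in $L$. Letting $\zeta\to0$ in \eqref{sub}, we get $\E_\C=\E_\C\,\Gamma(\Pi_\C)$ on
$\mathcal G$. Together with \eqref{fix}, this proves the proposition.
\end{proof}

\section{Proofs of the theorems}\label{s:pf}

Let $f_r=f_r^*\in\HH$, and let $R_r$ be contractions that commute with $*$ and satisfy
$R_r^*f_r=f_r$. We claim that
\begin{multline}\label{gauss}
\mathbf E\Bigl[e^{\ii\TT(f_1)}\,\Gamma(R_1)\bigl(e^{\ii\TT(f_2)}\,\Gamma(R_2)
(\cdots e^{\ii\TT(f_m)})\bigr)\Bigr]\\
=\exp\Bigl(-\frac12\sum_r\|f_r\|^2-\sum_{r<s}\langle f_r,R_{r+1}\cdots R_{s-1}f_s\rangle\Bigr).
\end{multline}
Indeed, put $g_{m+1}=0$ and $g_r=f_r+R_rg_{r+1}$. By \eqref{mehler}, the logarithm of the left
side is
\[
-\frac12\sum_r\bigl(\|g_r\|^2-\|R_rg_{r+1}\|^2\bigr)
=-\frac12\sum_r\bigl(\|f_r\|^2+2\langle f_r,g_{r+1}\rangle\bigr),
\]
and it remains to expand $g_{r+1}$.

\begin{proof}[Proof of Theorem \ref{t:sharp}]
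Choose a real number $u_{r,k,I}$ for each triple. Put
\[
F_r=\exp\Bigl(\ii\sum_{k,I}u_{r,k,I}\,\xi_{k,I}\Bigr),\qquad f_r=\sum_{k,I}u_{r,k,I}\,h_{k,I}.
\]
Then \eqref{nest} is the joint characteristic function of the $Y_{r,k,I}$. By Lemma \ref{l:lin}
and Propositions \ref{p:flow}(i) and \ref{p:pinch}, its limit along the ultrafilter is
\eqref{gauss} with $R_r=\Pi_{\C_r}$. Since $\langle\one_I^{\otimes a},g\rangle
=a(\one_I^{\otimes a},g)$ for $g$ of length $a$, this is the characteristic function of the stated
Gaussian vector. It does not depend on the ultrafilter.

Finally, $\mathbf E\,Y_{r,k,I}^{2n}=\tau(\xi_{k,I}^{2n})$ is bounded for every $n$ by Lemmas
\ref{l:wick} and \ref{l:lin}. So the joint moments converge as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:soft}]
We first consider one measurement and drop the index $r$. For $0<\theta\le\infty$ put
\[
\Phi_\theta=\exp\bigl(-\partial^2/(8\theta^2)\bigr)
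=\mathbf E_{\mathcal N}\exp\bigl(\ii\mathcal N\partial/(2\theta)\bigr),
\qquad\partial=\partial_{k,I}.
\]
A Gaussian integration between each pair of eigenspaces of $\xi$ gives
\begin{equation}\label{instr}
\int e^{\ii uy}M(y)XM(y)\,dy
=e^{-u^2\varepsilon^2/2}\,e^{\ii u\xi/2}\,\Phi_{L\varepsilon}(X)\,e^{\ii u\xi/2}.
\end{equation}
We claim that $\Phi_{L\varepsilon}$ acts on $\mathcal G$ as $\mathbf E_{\mathcal N}\Gamma(R)$.

Suppose that $L\varepsilon\to\theta\in(0,\infty]$, and let $Y=T(f_1)\cdots T(f_n)$. Since
$\|\partial Y\|_2=O(1)$, the function $s\mapsto e^{\ii s\partial}Y$ is bounded and Lipschitz,
uniformly in $L$. We may therefore replace $L\varepsilon$ by $\theta$, and we may exchange the
average over $\mathcal N$ with the limit in $L$. The claim now follows from Proposition
\ref{p:flow}(ii).

Suppose that $L\varepsilon\to0$. By Step 1 in the proof of Proposition \ref{p:pinch},
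$\Phi_{L\varepsilon}$ fixes the range of $\Gamma(\Pi_I)$. Let $Y\in\mathcal G$ be orthogonal to
this range. For fixed $\theta'>0$ and large $L$ we have
$0\le\Phi_{L\varepsilon}^2\le\Phi_{\theta'}$. Hence, in $\LL$,
\[
\|\Phi_{L\varepsilon}Y\|^2\le(Y,\Phi_{\theta'}Y)
=\mathbf E_{\mathcal N}\bigl(Y,\Gamma(e^{\ii\mathcal ND/(2\theta')})Y\bigr).
\]
As $\theta'\to0$, the right side tends to $(Y,\Gamma(\Pi_I)Y)=0$ by Proposition \ref{p:mix} and
dominated convergence. This proves the claim.

The characteristic function of \eqref{law2} is obtained by applying the maps \eqref{instr} to
$1$, in the order $r=m,\dots,1$, and taking the trace. By the claim and Proposition
\ref{p:flow}(i), its limit along the ultrafilter is the average of \eqref{gauss} over
$\mathcal N_1,\dots,\mathcal N_m$, with $f_r=u_rh_{k_r,I_r}$. The condition $R_r^*f_r=f_r$ holds
because $f_r$ is supported on tuples contained in $I_r$.

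It remains to check that the ordinary limits \eqref{covsoft} exist. Take the indicators of the
nonempty Boolean combinations $\bigcap_{r\in A}I_r\setminus\bigcup_{r\notin A}I_r$,
$A\ne\varnothing$, and consider finite linear combinations of their tensor products with
coefficients that converge as $L\to\infty$. This class contains the $h_{k_r,I_r}$. By our
assumptions it is preserved by $D_{k_r,I_r}$ and $\Pi_{I_r}$, and inner products of its elements
converge. By \eqref{entire}, on any of its elements $e^{\ii sD}$ is approximated by Taylor
polynomials uniformly in $L$. Approximating the factors of \eqref{covsoft} in turn, from right to
left, completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{bessel}]
Here $h=h_{2,I}=2\gamma^{3/2}\one_I+\gamma\one_I^{\otimes2}$. In $\HH_L$ we have
\[
(1-\Pi_J)h=2\gamma\,\one_{I\setminus J}\otimes w,\qquad
w=\one_{I\cap J}-\frac{|I\cap J|}{|J|}\one_J .
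\]
The squared norm of this vector tends to $4\gamma^2d(c-b)$. The flow fixes $\Pi_Jh$, and $w$ is
orthogonal to $\one_J$. So by \eqref{Bpp} the conditional variance is
\[
\lim2\langle h,(1-e^{\ii sD})h\rangle=8\gamma^2d\,(c-b)\bigl(1-|B_{00}(s)|^2\bigr),\qquad
s=\mathcal N_2/(2\theta_2).
\]
For $k=2$ we have $|B_{00}(s)|=|2\mathrm J_1(x)/x|$ with $x=4s\sqrt{\gamma\eta_J}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:vector}]
Write $\xi=\xi_{k,I}$, $h=h_{k,I}$, and $\Pi=\Pi_\C$. In each irreducible representation of
$U(N)$, the projection $P_\Lambda$ has rank at most one. So for any function $X$ of $\xi$, the
operator $\E_\C X$ is the random variable $(v_\Lambda,Xv_\Lambda)$. By Propositions
\ref{p:flow}(i) and \ref{p:pinch} and by \eqref{mehler}, for real $u$,
\[
\|\E_\C\xi-T(\Pi h)\|_2\to0,\qquad
\bigl\|\E_\C e^{\ii u\xi}-e^{-u^2\sigma^2/2}e^{\ii uT(\Pi h)}\bigr\|_2\to0 .
\]
For self-adjoint $A$ and $B$, Duhamel's formula gives $\|e^{\ii A}-e^{\ii B}\|_2\le\|A-B\|_2$. So
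we may replace $T(\Pi h)$ by $\E_\C\xi$ in the second relation. This shows that
\[
e^{-\ii u(v_\Lambda,\xi v_\Lambda)}\,(v_\Lambda,e^{\ii u\xi}v_\Lambda)\to e^{-u^2\sigma^2/2}
\]
in mean square for every $u$, which implies the theorem.
\end{proof}

\end{document}
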